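# A Short Proof of Exactness for the Perspective Formulation under Logit-Based Multi-Purchase Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** He, Wu, and Zhang (2026) model assortment optimization with bundle purchases by a mixed-integer program built on a linear relaxation of bundle availability. Their main theorem states that this program is exact when the relaxation is exact. If the relaxation is also integral and the assortment is unconstrained, the binary restrictions can be dropped. Their proof of the second assertion uses Fourier–Motzkin elimination and a convexification theorem for fractional programs. **Methodology/results:** We prove the whole theorem in three short paragraphs, using neither tool. Following Dinkelbach, we write the statement that no assortment beats the optimum as one linear inequality. It holds at the vertices of the relaxation, hence throughout it, and multiplying it by the no-purchase probability bounds the linear program. The convex hull description on which the earlier proof rests becomes a corollary. **Managerial implications:** One inequality suffices to certify that the linear program is tight. For suitable revenues, this certificate applies to every purchase pattern.

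**Key words:** Assortment optimization; Logit choice models; Perspective formulation; Fractional programming

## 1. Introduction

In a logit-based multi-purchase (Logit-MP) model, a customer chooses among bundles of products, and a bundle can be chosen only when all its products are on offer. Expected revenue is therefore a ratio of two multilinear functions of the assortment.

He et al. (2026) linearize this problem by relaxing the bundle-availability vectors to a polytope $\mathcal R$ and scaling $\mathcal R$ by the no-purchase probability. Their Theorem 2 shows that the resulting mixed-integer program (MIP) is exact whenever $\mathcal R$ is exact. It also shows that, without assortment constraints, the linear programming (LP) relaxation suffices when $\mathcal R$ is moreover integral. Their LP formulations for series-parallel graphs and kite-free $\beta$-acyclic hypergraphs are applications of this theorem.

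The existing proof of the LP assertion determines the entire projection of the LP feasible region. It first eliminates the assortment variables, and then identifies what remains with the convex hull of the choice vectors by Theorem 2 of He et al. (2025). Neither step is necessary. A relaxation is tight as soon as its objective is bounded by the true optimum, and one valid inequality gives that bound.

This paper makes two contributions.

1. We give a self-contained proof of the theorem for arbitrary hypergraphs, relaxations with auxiliary variables, and revenues of either sign. The only outside fact it uses is that a polytope is the convex hull of its vertices.
2. We show that nothing is lost by the shorter route. The convex hull description follows from it by separation. The same argument also certifies tightness in some cases where $\mathcal R$ is not integral.

### 1.1. Literature Review

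**Perspective Formulations.** The formulation and the theorem are due to He et al. (2026), whose proof is the only earlier one we know. The scaling goes back to Charnes and Cooper (1962). He et al. (2025, Theorems 1 and 2) describe how convex hulls behave under it, by passing to a projective image and reweighting convex combinations. El Housni and Hennebelle (2026) use a similar reweighting for the multinomial logit (MNL) model.

Our proof of the MIP assertion is a condensed version of known arguments. The two bounds in (EC.2) appear in He et al. (2026). Identity (EC.1) reflects how linking constraints of this kind are derived: one multiplies the normalization by an assortment variable and applies the bounds of McCormick (1976). See He et al. (2025, Section 3.1) and Zhu et al. (2026, Section 3.1). It is for the LP assertion that we take a different route.

**Parametric Methods for Ratios.** Replacing a bound on a ratio by a linear inequality is the classical device of Dinkelbach (1967) and Megiddo (1979). Rusmevichientong et al. (2010) use it for MNL assortments. Tulabandhula et al. (2020, Section 4.1) use it in a binary search for a bundle logit model. Exact LPs for the single-purchase model with totally unimodular constraints are given by Sumida et al. (2021). We claim no novelty for the device. Our observation is that, applied once at the optimal revenue, it replaces both the elimination step and the convexification theorem.

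### 1.2. Structure

Section 2 sets up the model. Section 3 states the formulation and the theorem, and compares the two proofs. Section 4 treats relaxations that are not integral, and Section 5 concludes. The proofs are in the e-companion at the end of the paper, where Section EC.1.1 contains the entire proof of the theorem.

## 2. Problem Formulation

We recall the choice model in Section 2.1 and the retailer's problem in Section 2.2, following the terminology of He et al. (2026).

### 2.1. Logit-Based Multi-Purchase Choice Model

Let $G=(V,E)$ be a hypergraph. Its nodes are finitely many products, and its hyperedges $E\subseteq 2^V$ are bundles. Every singleton belongs to $E$, and we abbreviate the subscript $\{i\}$ to $i$. Bundle $e$ has an attraction value $v_e>0$ and a revenue $r_e\in\mathbb R$.

An assortment $x\in\{0,1\}^V$ has the availability vector $m(x)$, where $m_e(x)=\prod_{i\in e}x_i$. Its *choice vector* $(\rho,y)$ is

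$$
\rho=\frac{1}{1+\sum_{e\in E}v_e\,m_e(x)},\qquad y=\rho\,m(x). \tag{1}
$$

The customer buys bundle $e$ with probability $v_ey_e$ and buys nothing with probability $\rho$.

### 2.2. The Assortment Optimization Problem

Given a polyhedron $\mathcal X\subseteq[0,1]^V$, the retailer's problem is

$$
Z^*=\max\Bigl\{\sum_{e\in E}r_ev_ey_e \Bigm| x\in\mathcal X\cap\{0,1\}^V,\ (\rho,y)\text{ satisfies (1)}\Bigr\}. \tag{Logit-OPT}
$$

The problem is *unconstrained* when $\mathcal X=[0,1]^V$.

## 3. MIP Formulations

Section 3.1 states the formulation and the theorem. Section 3.2 presents the inequality behind our proof.

### 3.1. Perspective Formulation

Let $\mathcal M_G=\{m(x)\mid x\in\{0,1\}^V\}$. A *bundle-activation relaxation* is a polytope

$$
\mathcal R=\{z\in[0,1]^E\mid \exists w:\ Az+Bw\le b\}
$$

that contains $\mathcal M_G$. It is *exact* if every $z\in\mathcal R$ with $z_i\in\{0,1\}$ for all $i\in V$ belongs to $\mathcal M_G$. It is *integral* if its vertices lie in $\{0,1\}^E$. For $\rho\ge0$, set

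$$
\rho\cdot\mathcal R=\{y\in[0,\rho]^E\mid\exists w:\ Ay+Bw\le\rho b\}.
$$

When $\rho>0$, rescaling $w$ shows that $y\in\rho\cdot\mathcal R$ if and only if $y/\rho\in\mathcal R$.

For $i\in V$ and $e\in E$, we use the abbreviations

$$
(\ell_{ie},\,h_{ie})=
\begin{cases}
(y_e,\ y_e) & \text{if } i\in e,\\
\bigl(\max\{0,\,y_i+y_e-\rho\},\ \min\{y_i,y_e\}\bigr) & \text{if } i\notin e.
\end{cases}
$$

The perspective formulation of He et al. (2026) is

$$
\max_{x\in\mathcal X,\ \rho,\ y}\ \sum_{e\in E}r_ev_ey_e \tag{Pers}
$$

subject to

$$
y\in\rho\cdot\mathcal R,\qquad\rho\ge0, \tag{2a}
$$

$$
\rho+\sum_{e\in E}v_ey_e=1, \tag{2b}
$$

$$
x\in\{0,1\}^V, \tag{2c}
$$

$$
y_i+\sum_{e\in E}v_e\ell_{ie}\ \le\ x_i\ \le\ y_i+\sum_{e\in E}v_eh_{ie}\qquad\text{for } i\in V. \tag{2d}
$$

Since $v_e>0$, constraint (2d) is equivalent to finitely many linear inequalities. The *LP relaxation* is obtained by omitting (2c). We now state the main theorem, spelling out what it means for each formulation to solve the problem exactly.

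**Theorem 1 (He et al. 2026, Theorem 2).** *Let $G$ be any hypergraph and let $\mathcal R$ be exact.*

*(i) For every $\mathcal X$, (Pers) and (Logit-OPT) have the same feasible points $(x,\rho,y)$, and hence the same optimal value and optimal solutions.*

*(ii) If the problem is unconstrained and $\mathcal R$ is integral, the LP relaxation of (Pers) has optimal value $Z^*$, attained at every optimal solution of (Logit-OPT).*

### 3.2. The Revenue Inequality and Comparison of Proofs

In the unconstrained problem, no assortment earns more than $Z^*$. Clearing the denominator in (1) turns this statement into

$$
\sum_{e\in E}r_ev_ez_e\ \le\ Z^*\Bigl(1+\sum_{e\in E}v_ez_e\Bigr) \tag{Rev}
$$

for all $z\in\mathcal M_G$. Here $Z^*$ is a constant, which the proof never needs to compute, so (Rev) is linear in $z$. The next example shows how it is used.

**Example 1.** Consider the instance in Example 4 of He et al. (2026). It has two products, $v_1=v_2=v_{12}=3$, $r_1=r_2=1$, and $r_{12}=2$, so $Z^*=6/5$. Inequality (Rev) simplifies to $4z_{12}\le2+z_1+z_2$. This holds on any relaxation that imposes $z_{12}\le\min\{z_1,z_2\}$. Multiplying (Rev) at $z=y/\rho$ by $\rho$ gives

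$$
3y_1+3y_2+6y_{12}\le\tfrac65\,(\rho+3y_1+3y_2+3y_{12})=\tfrac65 .
$$

Thus the LP value is at most $Z^*$. $\square$

In general, exactness and integrality are what carry (Rev) from $\mathcal M_G$ to $\mathcal R$. This one step replaces three in the earlier proof of part (ii):

1. the Fourier–Motzkin elimination of $x$, with four comparisons of bounds for each product;
2. the correspondence between the convex hull of a set and that of its projective image (He et al. 2025, Theorem 1);
3. the lifting and projection that adapt this correspondence to ratios with a common denominator (He et al. 2025, Theorem 2).

The polyhedral description produced by those steps now comes afterward. It also shows how to read an assortment from the LP. Let $\mathcal C_G$ be the set of choice vectors of all assortments, and let $\mathcal P$ be the set of $(\rho,y)$ satisfying (2a) and (2b).

**Corollary 1.** *Under the hypotheses of Theorem 1(ii), the projection of the LP feasible region onto $(\rho,y)$ equals $\mathcal P$, and $\mathcal P=\operatorname{conv}(\mathcal C_G)$. Every revenue-maximizing vertex of $\mathcal P$ gives an optimal assortment through $x_i=y_i/\rho$.*

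## 4. Extension: Relaxations That Are Not Integral

Our proof uses integrality only to show that (Rev) holds on $\mathcal R$. Any other reason for its validity serves equally well. One such reason comes from the selection problem of Rhys (1970) and Balinski (1970), in which all nonlinear terms have nonnegative coefficients.

**Corollary 2.** *Let the problem be unconstrained. Let $\mathcal R$ be exact and imply $z_e\le z_i$ whenever $i\in e$. If $r_e\ge Z^*$ for every bundle $e$ that is not a singleton, then the LP relaxation of (Pers) has optimal value $Z^*$.*

The hypergraph here is arbitrary, and the recursive McCormick relaxation of He et al. (2026) meets the conditions on $\mathcal R$. Because the LP value is at least $Z^*$, it is enough to check that every nonsingleton bundle has revenue at least the LP value.

## 5. Conclusion

The exactness theorem for the perspective formulation rests on an identity at the choice vectors, a pair of bounds on each assortment variable, and one linear inequality for revenue. No description of the convex hull of the choice vectors is needed to prove it. A natural next question is which other revenue structures make (Rev) valid on inexpensive relaxations.

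---

# E-Companion

## EC.1. Proofs

All sums run over $e\in E$.

### EC.1.1. Proof of Theorem 1

**Theorem 1.** *Let $\mathcal R$ be exact. (i) For every $\mathcal X$, (Pers) and (Logit-OPT) have the same feasible points. (ii) If the problem is unconstrained and $\mathcal R$ is integral, the LP relaxation has optimal value $Z^*$, attained at every optimal solution of (Logit-OPT).*

**Proof.** Any point satisfying (2a) and (2b) has $\rho>0$, since $\rho=0$ would force $y=0$ and violate (2b). For such a point we write $z=y/\rho\in\mathcal R$.

**Part 1: Choice vectors are feasible.** Let $x\in\mathcal X$ be binary, with choice vector $(\rho,y)$. Constraints (2a) and (2b) hold by (1), because $m(x)\in\mathcal R$. Moreover,

$$
\ell_{ie}=h_{ie}=x_iy_e. \tag{EC.1}
$$

For $i\in e$, this follows from $x_i^2=x_i$. For $i\notin e$, it holds because $y_i=\rho x_i$ is $0$ or $\rho$, while $0\le y_e\le\rho$. Both bounds in (2d) therefore equal $x_i(\rho+\sum v_ey_e)=x_i$.

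**Part 2: Feasible points are choice vectors.** Let $(x,\rho,y)$ be feasible for (Pers). Since $\ell_{ie}\ge0$ and $h_{ie}\le y_e$, constraints (2d) and (2b) give

$$
\rho z_i\ \le\ x_i\ \le\ 1-\rho(1-z_i). \tag{EC.2}
$$

So $x_i=0$ forces $z_i=0$, and $x_i=1$ forces $z_i=1$. Exactness gives $z=m(x)$, and (2b) then gives (1). This proves (i).

**Part 3: The LP bound.** Under the hypotheses of (ii), each vertex of $\mathcal R$ is binary, so it lies in $\mathcal M_G$ by exactness. It thus satisfies (Rev), by the definition of $Z^*$. Being linear, (Rev) holds on the whole polytope $\mathcal R$. For any point satisfying (2a) and (2b), multiplying (Rev) at $z=y/\rho$ by $\rho$ gives

$$
\sum r_ev_ey_e\ \le\ Z^*\Bigl(\rho+\sum v_ey_e\Bigr)=Z^*. \tag{EC.3}
$$

By Part 1, every optimal solution of (Logit-OPT) is feasible for the LP, and it attains this bound. This proves (ii). $\square$

### EC.1.2. Proof of Corollary 1

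**Corollary 1.** *Under the hypotheses of Theorem 1(ii), the projection of the LP feasible region is $\mathcal P=\operatorname{conv}(\mathcal C_G)$, and every revenue-maximizing vertex of $\mathcal P$ gives an optimal assortment through $x_i=y_i/\rho$.*

**Proof.** The projection is convex, lies in $\mathcal P$, and contains $\mathcal C_G$ by Part 1. It therefore suffices to show that $\mathcal P\subseteq\operatorname{conv}(\mathcal C_G)$.

Suppose not. Then some linear function is strictly larger at a point of $\mathcal P$ than at every point of the finite set $\mathcal C_G$. After substituting for $\rho$ from (2b), this function is a constant plus $\sum c_ey_e$. Taking $r_e=c_e/v_e$ contradicts (EC.3), which holds on $\mathcal P$ for arbitrary real revenues.

Hence every vertex of $\mathcal P$ is the choice vector of some assortment $x$, and $x_i=y_i/\rho$ by (1). At a maximizing vertex, this assortment earns $Z^*$. $\square$

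### EC.1.3. Proof of Corollary 2

**Corollary 2.** *In the unconstrained problem, let $\mathcal R$ be exact and imply $z_e\le z_i$ for $i\in e$. If $r_e\ge Z^*$ for every nonsingleton bundle, the LP relaxation has optimal value $Z^*$.*

**Proof.** We use standard threshold rounding. Fix $z\in\mathcal R$, draw $t$ uniformly from $(0,1]$, and let $x$ offer the products with $z_i\ge t$. Then $\mathbb E[m_e(x)]=\min_{i\in e}z_i\ge z_e$, with equality for singletons. Consequently,

$$
\sum(r_e-Z^*)v_ez_e\ \le\ \mathbb E\Bigl[\sum(r_e-Z^*)v_e\,m_e(x)\Bigr]\ \le\ Z^*,
$$

where the last step is (Rev) at $m(x)$. Thus (Rev) holds on $\mathcal R$, and (EC.3) follows as before. An optimal assortment attains the bound by Part 1. $\square$
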